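\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\vone}{\mathbf{1}}
\newcommand{\vzero}{\mathbf{0}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}

\begin{document}
\title{A short proof that random actions lead to herding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the random actions model of Leshem and Scaglione, each agent draws a binary action according to its belief, and then moves that belief a fraction $0<\alpha<1$ of the way towards a weighted mean of the actions it observes. Their herding theorem says that, on a finite strongly connected network, almost surely either all beliefs tend to $0$ or all tend to $1$. We prove this theorem with one sum of squares and one linear identity. The first shows that the gap between actions and beliefs tends to zero. The second then shows that the actions eventually obey DeGroot's averaging rule exactly, which zeros and ones can do only by being all equal. The proof uses neither the martingale convergence theorem nor any estimate of the probability of remaining near consensus.
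\end{abstract}

An average of zeros and ones, with positive weights, is itself a zero or a one only if all its terms agree. In this work we reduce the herding theorem of Leshem and Scaglione \cite[Theorem 1]{LS} to this remark.

Two classical descriptions of social influence lie behind their model. In DeGroot's \cite{DeGroot}, agents average real-valued opinions. In the {\it voter model} \cite{CS,HL}, they copy binary opinions at random. The {\it random actions} model of \cite{LS} has real-valued private beliefs, of which the neighbors see only binary samples. Related recursions arise in consensus algorithms with randomized quantization; for example, Carli et al.\ \cite{CFFZ} proved almost sure consensus for a pairwise scheme with weights $1/2$.

The argument in \cite{LS} applies the martingale convergence theorem to a weighted mean of the beliefs, and then examines the variance of its increments. Abrahamsson, Danev and Larsson \cite{ADL19,ADL} pointed out gaps in that argument; one difficulty is the passage from mean square to almost sure convergence. They gave a complete proof in \cite{ADL}, which is the closest earlier work and the simplest complete proof known to us. There, four lemmas on the corners of the cube of beliefs yield consensus in probability. A fifth lemma, on an infinite product, is combined with the Markov property to bound the probability of staying near a consensus corner forever.

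A second route goes through the networks of reinforced processes of Aletti, Crimaldi and Ghiglietti. They prove synchronization by a spectral decomposition \cite{ACG1}, and then determine when the common limit lies in $\{0,1\}$ \cite{ACG2}. Their theory allows time-varying step sizes. For a constant step size, a linear substitution turns their process into the one studied here, started from beliefs of the form $\mW\boldsymbol{z}$, where $\mW$ is the weight matrix and $\boldsymbol{z}\in[0,1]^N$.

Our contribution is a direct proof, valid for every finite strongly connected network, every $0<\alpha<1$ and all initial beliefs. It follows the {\it actions} instead of the beliefs. Actions take finitely many values, so a fixed linear relation that they satisfy in the limit must hold exactly from some time on. This one observation shows that the beliefs converge, that their limits agree, and that the common limit is $0$ or $1$.

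\section{Herding under the pressure of observed actions}

There are $N$ agents, with beliefs $\bx(t)=(x_1(t),\ldots,x_N(t))^T\in[0,1]^N$ and actions $\ba(t)\in\{0,1\}^N$ at times $t=0,1,\ldots$. The initial vector $\bx(0)$ is arbitrary and may be random. Let $\F_t$ be the $\sigma$-algebra generated by $\bx(0),\ba(0),\ldots,\ba(t-1)$. Given $\F_t$, the actions $a_n(t)$ are independent Bernoulli variables with means $x_n(t)$. The beliefs evolve by
\begin{equation}\label{update}
\bx(t+1)=(1-\alpha)\bx(t)+\alpha\mW\ba(t),\qquad 0<\alpha<1.
\end{equation}
The matrix $\mW=(w_{nk})$ is stochastic, that is, nonnegative with row sums $1$. It is also irreducible: the directed graph with an edge $(n,k)$ whenever $w_{nk}>0$ is strongly connected. Such a matrix has a probability vector $\bpi$ with
\[
\bpi^T\mW=\bpi^T,\qquad \pi_n>0\ \text{ for all } n;
\]
the Appendix recalls why. We write
\[
\mW_\alpha=(1-\alpha)\mI+\alpha\mW,\qquad q(t)=\bpi^T\bx(t),\qquad \be(t)=\ba(t)-\bx(t).
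\]

The first step is that the sampling errors $\be(t)$ die out. The mean $q(t)$ and the variance of its increments come from \cite{LS}. Summing such variances over time is a standard device, used for instance in \cite[Theorem 2.5]{ACG2}.

\begin{Lemma}\label{errors}
Under the assumptions above, $\be(t)\to\vzero$ almost surely.
\end{Lemma}
{\bf Proof:}
Multiplying \eqref{update} by $\bpi^T$ gives
\begin{equation}\label{increment}
q(t+1)-q(t)=\alpha\sum_{n=1}^N\pi_ne_n(t).
\end{equation}
Given $\F_t$, the errors at time $t$ are independent with mean zero, and all earlier errors are known. Hence $\E\{e_n(t)e_k(s)\}=0$ whenever $(n,t)\ne(k,s)$. Summing \eqref{increment} over $t<m$, squaring and taking expectations, we get
\begin{equation}\label{squares}
\alpha^2\sum_{t<m}\sum_{n=1}^N\pi_n^2\,\E\{e_n(t)^2\}=\E\{(q(m)-q(0))^2\}\le1 .
\end{equation}
Since $m$ is arbitrary and $\alpha\pi_n>0$, each series $\sum_te_n(t)^2$ has finite expectation. It is therefore almost surely finite, and its terms tend to $0$. \hfill$\square$

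\begin{Theorem}\label{main}
Let $\mW$ be stochastic and irreducible, $0<\alpha<1$ and $\bx(0)\in[0,1]^N$. Almost surely there are a random value $c\in\{0,1\}$ and a finite random time $\tau$ such that
\[
\ba(t)=c\vone\ \text{ for all } t\ge\tau,\qquad\text{and}\qquad\lim_{t\to\infty}\bx(t)=c\vone .
\]
\end{Theorem}
The assertion about $\bx(t)$ is Theorem 1 of \cite{LS}. The use of identity \eqref{key} below is, to our knowledge, the new part of the proof.

\medskip\noindent
{\bf Proof:}
Substituting $\bx=\ba-\be$ on both sides of \eqref{update} gives
\begin{equation}\label{key}
\ba(t+1)-\mW_\alpha\ba(t)=\be(t+1)-(1-\alpha)\be(t).
\end{equation}
Fix an outcome for which $\be(t)\to\vzero$. The right side of \eqref{key} tends to $\vzero$, while the left side takes at most $4^N$ values. So the left side equals $\vzero$ from some time $\tau$ on:
\[
a_n(t+1)=(1-\alpha)a_n(t)+\alpha\sum_{k=1}^Nw_{nk}a_k(t),\qquad t\ge\tau,\quad 1\le n\le N.
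\]
This average of zeros and ones is itself $0$ or $1$, so every action that has positive weight in it equals $a_n(t+1)$. Thus, for $t\ge\tau$,
\[
a_n(t+1)=a_n(t),\qquad\text{and}\qquad a_n(t)=a_k(t)\ \text{ whenever } w_{nk}>0 .
\]
The network is connected, so $\ba(t)=c\vone$ for a single $c\in\{0,1\}$ and all $t\ge\tau$. Now \eqref{update} gives $\bx(t)-c\vone=(1-\alpha)^{t-\tau}(\bx(\tau)-c\vone)\to\vzero$. \hfill$\square$

\medskip
This completes the proof of the herding theorem. The law of the outcome follows as in \cite{LS}.

\begin{Corollary}
In Theorem \ref{main}, $Pr(c=1)=\E\{\bpi^T\bx(0)\}$.
\end{Corollary}
{\bf Proof:}
By \eqref{increment}, $\E\{q(t)\}=\E\{q(0)\}$ for all $t$. Since $q(t)\to c$ almost surely, bounded convergence gives $\E\{c\}=\E\{q(0)\}$. \hfill$\square$

\subsection{Agent-dependent influence}

A footnote in \cite{LS} allows $\alpha$ to depend on the agent. The same proof covers this case, and also the endpoint $\alpha=1$, at which the actions form a synchronous voter model. (For $\alpha=0$ the beliefs never move, so this value must be excluded.) Put $\mD=\mathrm{diag}(\alpha_1,\ldots,\alpha_N)$ and replace \eqref{update} by
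\begin{equation}\label{updateD}
\bx(t+1)=(\mI-\mD)\bx(t)+\mD\mW\ba(t).
\end{equation}

Only when some $\alpha_n$ equals $1$ do we need two textbook facts about an irreducible stochastic matrix \cite[Chapter 1]{Seneta}. If it is aperiodic, some power of it has all entries positive. If it has period $d\ge2$, its indices split into nonempty classes $C_j$, $j\in\mathbb{Z}/d\mathbb{Z}$, such that every edge starting in $C_j$ ends in $C_{j+1}$.

\begin{Corollary}
Let $\mW$ be stochastic and irreducible, and $0<\alpha_n\le1$ for all $n$. The conclusion of Theorem \ref{main} holds for \eqref{updateD}, unless all $\alpha_n=1$ and $\mW$ is periodic. In that case it fails for some initial beliefs.
\end{Corollary}
{\bf Proof:}
The bounded sequence $\bpi^T\mD^{-1}\bx(t)$ has increments $\sum_n\pi_ne_n(t)$. Using it in place of $q(t)$ in Lemma \ref{errors} gives $\be(t)\to\vzero$ almost surely. With the irreducible stochastic matrix $\mW_D=\mI-\mD+\mD\mW$, identity \eqref{key} becomes
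\[
\ba(t+1)-\mW_D\ba(t)=\be(t+1)-(\mI-\mD)\be(t).
\]
So again $\ba(t+1)=\mW_D\ba(t)$ from some time $\tau$ on. If all $\alpha_n<1$, the proof ends as before.

More generally, $\mW_D$ is aperiodic outside the excluded case, since it has a positive diagonal entry if some $\alpha_n<1$, and equals $\mW$ otherwise. Choose $m$ so that $\mW_D^m$ has positive entries. Then $a_1(\tau+m)$ is an average of all the $a_k(\tau)$ with positive weights, which forces $\ba(\tau)=c\vone$. Hence $\ba(t)=c\vone$ for $t\ge\tau$, and $x_n(t)-c$ shrinks by the factor $1-\alpha_n$ at each later step.

In the excluded case, let $\bx(0)$ be the indicator vector of $C_0$. Then $\bx(t)=\ba(t)$ is the indicator vector of $C_{-t}$, and does not converge. \hfill$\square$

\subsection{Random interaction weights}

Separately from their main theorem, Leshem and Scaglione discuss ergodic sequences of weight matrices. We treat only independent, identically distributed ones. Replace $\mW$ in \eqref{update} by a random stochastic matrix $\mW(t)$, and include $\mW(0),\ldots,\mW(t-1)$ in $\F_t$.

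\begin{Corollary}
Let $0<\alpha<1$. Suppose that the $\mW(t)$ have a common law with irreducible mean $\mW$, and that $\mW(t)$ is independent of $(\F_t,\ba(t))$. Then the conclusion of Theorem \ref{main} holds.
\end{Corollary}
{\bf Proof:}
The right side of \eqref{increment} gains the term $\alpha\bpi^T(\mW(t)-\mW)\ba(t)$. This term has mean zero given $(\F_t,\ba(t))$ and is $\F_{t+1}$-measurable, so it is orthogonal to every $e_n(s)$. The equality in \eqref{squares} therefore becomes ``$\le$'', and $\be(t)\to\vzero$ almost surely.

Identity \eqref{key} holds with $\mW(t)$ in place of $\mW$. The $n$th entry of its left side has absolute value
\[
(1-\alpha)\,|a_n(t+1)-a_n(t)|+\alpha\sum_{k=1}^Nw_{nk}(t)\,|a_n(t+1)-a_k(t)|,
\]
because the differences are all nonnegative if $a_n(t+1)=1$ and all nonpositive otherwise. This expression tends to $0$. Its first term shows that $\ba(t)$ is eventually constant. If $w_{nk}>0$, then by the strong law of large numbers $w_{nk}(t)$ almost surely does not tend to $0$, so the second term shows that the final actions of $n$ and $k$ agree. We conclude as in Theorem \ref{main}. \hfill$\square$

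\section{Conclusions}

On a finite strongly connected network with $0<\alpha<1$, herding has two causes. The sampling errors are orthogonal and their weighted sum stays bounded, so they must vanish. The actions are discrete, so once the errors are small the actions follow the averaging rule exactly, and this forces them to be unanimous and constant.

\section{Appendix}
\subsection*{Existence of a positive stationary vector}

We include the standard argument. Since $\mW\vone=\vone$, the matrix $\mW-\mI$ is singular, so $\boldsymbol{v}^T\mW=\boldsymbol{v}^T$ for some real $\boldsymbol{v}\ne\vzero$. Then $|v_k|\le\sum_n|v_n|w_{nk}$ for every $k$. Both sides have the same sum over $k$, so all these inequalities are equalities. Thus $\pi_k=|v_k|/\sum_n|v_n|$ defines a probability vector with $\bpi^T\mW=\bpi^T$. If $\pi_n>0$ and $w_{nk}>0$, then $\pi_k\ge\pi_nw_{nk}>0$. By irreducibility, all entries of $\bpi$ are positive.

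\end{document}
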